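# A short convergence proof for a Barzilai-Borwein type method for composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang and Liu introduced a nonmonotone Barzilai-Borwein type method for minimizing $f+h$, where $f$ has a Lipschitz continuous gradient and $h$ is continuous and convex. We give a short, self-contained proof of their three convergence theorems. Every accumulation point of the iterates is stationary. If $f$ is convex and a minimizer exists, the objective error is $O(1/k)$, and in fact $o(1/k)$, with no assumption on level sets. If the objective also grows quadratically away from its minimizers, the error decays $R$-linearly. Both rates follow from one telescoping bound on the tails of the series of errors, whose constants are exponential in the memory length of the line search. The nonmonotonicity is handled by an elementary estimate of Jia and Wang, which we prove in full.

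**Keywords** Barzilai-Borwein method · Nonmonotone line search · Composite minimization · Rate of convergence

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+h(x), \tag{1}$$

where $h:\mathbb R^n\to\mathbb R$ is continuous and convex, and $f:\mathbb R^n\to\mathbb R$ is differentiable with $\nabla f$ Lipschitz continuous with constant $L>0$. A typical instance is $\ell_1$-regularized least squares.

Wright et al. [14] solved (1) by SpaRSA, a proximal gradient method that combines the Barzilai-Borwein (BB) stepsize [2] with the nonmonotone line search of Grippo et al. [5]. Huang and Liu [7] proposed a variant that solves one subproblem per iteration and then backtracks along the resulting direction. They stated three theorems: stationarity of accumulation points, an $O(1/k)$ rate for convex $f$ with a bounded level set, and an $R$-linear rate under an additional quadratic growth condition.

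The difficulty in such results is that the line search directly controls only the steps that lead to a maximum of recent objective values. For stationarity, the usual remedy is a backward induction from these steps [5, 9, 14]. Azmi and Bernreuther [1] instead compared consecutive gradient mappings, using the dependence of this mapping on both the point and the stepsize. Recently, Jia and Wang [8, Proposition 5.1] showed that each step is controlled by the decrease of the reference value over one memory length. Working with nonconvex $h$ and locally Lipschitz $\nabla f$, they first proved stationarity by backward induction and then used this estimate in a Kurdyka-Łojasiewicz analysis. Related conditions appear in [11, 12].

For the rates, [7] follows Hager et al. [6]. That argument optimizes over an interpolation parameter, invokes global convergence to reach a regime in which a quadratic recurrence holds, and solves the recurrence over blocks of iterations. The linear rate takes a second argument with two cases, one of which splits again. Azmi and Bernreuther [1] obtained rates of the same kinds for a SpaRSA-type method in Hilbert space, using quasi-Fejér monotonicity in the convex case. For monotone methods, a more direct route is well known: one telescopes the squared distances to a minimizer and sums the errors [3, 4, 10, 13].

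In this paper we show that the direct route is open for the nonmonotone method as well. We prove the estimate of Jia and Wang first, for the line search of [7], and stationarity follows at once. For convex $f$ with a minimizer $x^*$, the same estimate makes the standard one-step inequality telescope, giving

$$\sum_{j\ge k}e_j\le c_1e_k+c_2\|x^k-x^*\|^2,$$

where $e_k$ is the largest recent objective error. The sublinear rate comes from the case $k=1$. Under quadratic growth the right-hand side is at most a multiple of $e_k$, which gives the linear rate. We have not found this tail bound for the line search of [5] in earlier work.

The resulting proof needs no backward induction, no continuity property of the proximal mapping, no nonlinear recurrence and no case analysis for the rates. The rates do not rely on the stationarity theorem or on a bounded level set. The only facts we take as known are the descent lemma and the optimality condition for a convex subproblem.

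Section 2 recalls the method, Section 3 contains the proofs, and Section 4 concludes.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\partial$ for the convex subdifferential. A point $x$ is *stationary* for (1) if $-\nabla f(x)\in\partial h(x)$.

## 2 Algorithm

At the iterate $x^k$, linearizing $f$ gives the convex model

$$m_k(z):=f(x^k)+\langle\nabla f(x^k),z-x^k\rangle+h(z). \tag{2}$$

Given $\alpha_k>0$, the search direction is

$$d^k:=\operatorname*{arg\,min}_{d\in\mathbb R^n}\Big\{m_k(x^k+d)+\frac{\alpha_k}{2}\|d\|^2\Big\}. \tag{3}$$

For a memory length $M\ge1$, the reference value is

$$R_k:=\max\{\phi(x^j):\ \max\{1,k-M+1\}\le j\le k\}, \tag{4}$$

and a step length $\lambda$ is accepted if

$$\phi(x^k+\lambda d^k)\le R_k-\frac{\gamma}{2}\lambda\alpha_k\|d^k\|^2. \tag{5}$$

**Algorithm 1** (Huang and Liu [7])

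Fix $x^1\in\mathbb R^n$, an integer $M\ge1$, constants $\gamma,\rho\in(0,1)$ and $0<\alpha_{\min}<\alpha_{\max}$, and $\alpha_1=1$. For $k=1,2,\dots$:

1. Compute $d^k$ from (3).
2. Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ that satisfies (5).
3. Set $x^{k+1}=x^k+\lambda_kd^k$.
4. Let $\alpha_{k+1}$ be the projection onto $[\alpha_{\min},\alpha_{\max}]$ of the BB quotient $\langle s,y\rangle/\|s\|^2$, where $s=x^{k+1}-x^k$ and $y=\nabla f(x^{k+1})-\nabla f(x^k)$.

*Remark 1* The analysis uses Step 4 only through the bounds $\alpha_{\min}\le\alpha_k\le\alpha_{\max}$. If necessary, we widen these bounds in the analysis so that they also cover $\alpha_1$. If $d^k=0$, then $x^k$ is stationary, and we put $\alpha_{k+1}=\alpha_k$, so that the iterates stay constant. Thus $\{x^k\}$ is always an infinite sequence.

## 3 Convergence analysis

### 3.1 Global convergence analysis

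The optimality condition for (3) is $-\alpha_kd^k\in\partial m_k(x^k+d^k)$, that is,

$$m_k(x^k+d^k)\le m_k(z)+\alpha_k\langle d^k,z-x^k-d^k\rangle\qquad\text{for all }z\in\mathbb R^n. \tag{6}$$

The descent lemma gives $\phi(x)\le m_k(x)+\frac L2\|x-x^k\|^2$ for all $x$. Take $x=x^k+\lambda d^k$ with $\lambda\in[0,1]$, and use the convexity of $m_k$, the equality $m_k(x^k)=\phi(x^k)$, and (6). For all $z$ we obtain

$$\phi(x^k+\lambda d^k)\le(1-\lambda)\phi(x^k)+\lambda m_k(z)+\lambda\alpha_k\langle d^k,z-x^k-d^k\rangle+\frac L2\lambda^2\|d^k\|^2. \tag{7}$$

We use (7) twice: now with $z=x^k$, and in Section 3.2 with $z$ a minimizer.

**Lemma 1** *The line search terminates with $\lambda_k\ge\bar\lambda:=\min\{1,\rho\alpha_{\min}/L\}$, and $\{R_k\}$ is nonincreasing.*

*Proof* With $z=x^k$, inequality (7) becomes

$$\phi(x^k+\lambda d^k)\le\phi(x^k)-\lambda\alpha_k\|d^k\|^2+\frac L2\lambda^2\|d^k\|^2. \tag{8}$$

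Since $\phi(x^k)\le R_k$ and $\gamma<1$, every trial step $\lambda\le\alpha_k/L$ satisfies (5). Hence $\lambda_k=1$ or $\lambda_k/\rho>\alpha_k/L$. Finally, (4) and (5) give $R_{k+1}\le\max\{R_k,\phi(x^{k+1})\}=R_k$. □

Define

$$\Delta_k:=R_k-\phi(x^{k+1}),\qquad K:=1+\frac{L}{\gamma\alpha_{\min}}.$$

By (5), together with $\lambda_k\le1$ and $\alpha_k\ge\alpha_{\min}$,

$$\frac L2\lambda_k^2\|d^k\|^2\le(K-1)\Delta_k. \tag{9}$$

The next lemma says that once the objective has dropped below $R_k$, the gap can shrink by at most a factor $K$ per iteration. Part of it therefore survives until the reference value has been renewed. The argument is that of [8, Proposition 5.1].

**Lemma 2** *For every $k\ge1$,*

$$\Delta_k\le K^{M-1}(R_k-R_{k+M}). \tag{10}$$

*Proof* Let $j\ge k$. By (8), (9) and $R_j\le R_k$,

$$\phi(x^{j+1})-\phi(x^j)\le(K-1)\Delta_j\le(K-1)\big(R_k-\phi(x^{j+1})\big).$$

Adding $R_k-\phi(x^{j+1})$ to both ends gives

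$$R_k-\phi(x^j)\le K\big(R_k-\phi(x^{j+1})\big).$$

By (4), $R_{k+M}=\phi(x^i)$ for some $i\in\{k+1,\dots,k+M\}$. Chaining the last inequality over $j=k+1,\dots,i-1$ yields $\Delta_k\le K^{i-k-1}(R_k-R_{k+M})$, and (10) follows. □

**Theorem 1** *If $\bar x$ is an accumulation point of the iterates of Algorithm 1, then $\bar x$ is stationary for (1).*

*Proof* Let $x^{k_t}\to\bar x$. Since $R_{k_t}\ge\phi(x^{k_t})\to\phi(\bar x)$, the nonincreasing sequence $\{R_k\}$ has a finite limit. Hence $\Delta_k\to0$ by (10), and $d^k\to0$ by (9) and $\lambda_k\ge\bar\lambda$. As $\{\alpha_k\}$ is bounded, passing to the limit in (6) along $k_t$ gives

$$h(\bar x)\le h(z)+\langle\nabla f(\bar x),z-\bar x\rangle\qquad\text{for all }z,$$

which means that $-\nabla f(\bar x)\in\partial h(\bar x)$. □

In particular, when $\phi$ is convex, every accumulation point is a global minimizer.

### 3.2 Rate of convergence

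In this subsection $f$ is convex and the set $X^*$ of minimizers of $\phi$ is nonempty. Both conditions are among the hypotheses of [7, Theorems 2 and 3], where the level set $\{x:\phi(x)\le\phi(x^1)\}$ is also assumed to be bounded. Let $\phi^*$ be the minimum value and put

$$e_k:=R_k-\phi^*.$$

Then $\{e_k\}$ is nonincreasing, $e_1=\phi(x^1)-\phi^*$, and $0\le\phi(x^k)-\phi^*\le e_k$.

**Lemma 3** *If $f$ is convex and $x^*\in X^*$, then for every $k\ge1$,*

$$\sum_{j=k}^\infty e_j\le c_1e_k+c_2\|x^k-x^*\|^2,\qquad\text{where }\ c_1:=\frac{MK^M\alpha_{\max}}{\bar\lambda\,\alpha_{\min}},\quad c_2:=\frac{\alpha_{\max}}{2\bar\lambda}. \tag{11}$$

*Proof* Apply (7) at iteration $j$ with $\lambda=\lambda_j$ and $z=x^*$. Convexity of $f$ gives $m_j(x^*)\le\phi^*$. Using also $\phi(x^j)\le R_j$ and (9), and rearranging, we get

$$\lambda_je_j\le K\Delta_j+\lambda_j\alpha_j\langle d^j,x^*-x^j-d^j\rangle. \tag{12}$$

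Because $\lambda_j^2\le2\lambda_j$,

$$2\lambda_j\langle d^j,x^*-x^j-d^j\rangle\le2\lambda_j\langle d^j,x^*-x^j\rangle-\lambda_j^2\|d^j\|^2=\|x^j-x^*\|^2-\|x^{j+1}-x^*\|^2.$$

Dividing (12) by $\alpha_j$ and applying Lemmas 1 and 2, we therefore have

$$\frac{\bar\lambda}{\alpha_{\max}}e_j\le\frac{K^M}{\alpha_{\min}}(e_j-e_{j+M})+\frac12\Big(\|x^j-x^*\|^2-\|x^{j+1}-x^*\|^2\Big). \tag{13}$$

Sum over $j=k,\dots,N$. Both differences telescope. The first sums to at most $e_k+\dots+e_{k+M-1}\le Me_k$, and the second to at most $\|x^k-x^*\|^2$. Letting $N\to\infty$ gives (11). □

**Theorem 2** *Suppose that $f$ is convex and $X^*\neq\emptyset$. Then there is a constant $c$ such that the iterates of Algorithm 1 satisfy*

$$\phi(x^k)-\phi^*\le\frac ck\qquad\text{for all }k\ge1.$$

*Moreover, $\phi(x^k)-\phi^*=o(1/k)$.*

*Proof* Fix $x^*\in X^*$. Since $\{e_k\}$ is nonincreasing, (11) gives

$$ke_k\le\sum_{j=1}^\infty e_j\le c_1e_1+c_2\|x^1-x^*\|^2=:c.$$

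Likewise, $\frac k2e_k\le\sum_{j\ge k/2}e_j\to0$. □

The growth condition in [7, Theorem 3] is the case $X^*=\{x^*\}$ of condition (14) below. It holds whenever $\phi$ is strongly convex.

**Theorem 3** *Suppose that $f$ is convex, $X^*\ne\emptyset$, and for some $\eta>0$,*

$$\phi(z)\ge\phi^*+\eta\operatorname{dist}(z,X^*)^2\qquad\text{for all }z\in\mathbb R^n. \tag{14}$$

*Then there are constants $\theta\in(0,1)$ and $\mu$ such that the iterates of Algorithm 1 satisfy*

$$\phi(x^k)-\phi^*\le\mu\theta^k\big(\phi(x^1)-\phi^*\big)\qquad\text{for all }k\ge1.$$

*Proof* Put $S_k:=\sum_{j\ge k}e_j$ and $B:=c_1+c_2/\eta>1$. In (11), take for $x^*$ a point of the closed set $X^*$ nearest to $x^k$. Then $\|x^k-x^*\|^2\le e_k/\eta$ by (14), so $S_k\le Be_k$. Hence

$$S_{k+1}=S_k-e_k\le\theta S_k,\qquad\theta:=1-1/B.$$

It follows that $\phi(x^k)-\phi^*\le S_k\le\theta^{k-1}S_1\le B\theta^{k-1}e_1$, and we may take $\mu=B/\theta$. □

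This proves the three theorems of [7]. The following two remarks are supplements and are not used above.

*Remark 2* Under the hypotheses of Theorem 2, the whole sequence $\{x^k\}$ converges to a minimizer. Indeed, summing (13) gives

$$\|x^N-x^*\|^2\le\|x^k-x^*\|^2+(c_1/c_2)e_k\qquad\text{for all }N\ge k\text{ and }x^*\in X^*.$$

So $\{x^k\}$ is bounded and has an accumulation point $\bar x$, which lies in $X^*$ because $e_k\to0$. Now take $x^*=\bar x$ and let $k\to\infty$ along a subsequence converging to $\bar x$.

*Remark 3* The constant $c_1$ is exponential in $M$. The theorems of [7] assert only that constants exist, but the proofs there give a milder dependence on $M$. This dependence can be recovered from (12).

Write $r_k:=\phi(x^k)-\phi^*$. We have $\Delta_k=e_k-r_{k+1}\le e_k$, and (5) gives $(\lambda_k\alpha_k\|d^k\|)^2\le2\alpha_{\max}\Delta_k/\gamma$. Thus (12) implies

$$\bar\lambda e_k\le\sqrt{\Delta_k}\,\Big(K\sqrt{e_k}+\sqrt{2\alpha_{\max}/\gamma}\,\|x^k-x^*\|\Big).$$

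By the Cauchy-Schwarz inequality,

$$e_k^2\le C\,(e_k-r_{k+1})\big(e_k+\|x^k-x^*\|^2\big),\qquad C:=\frac{K^2+2\alpha_{\max}/\gamma}{\bar\lambda^2}>1, \tag{15}$$

and $C$ does not depend on $M$. Assume $e_1>0$, since otherwise every iterate is optimal.

- Suppose that the level set $\{x:\phi(x)\le\phi(x^1)\}$ has finite diameter $D$, and put $A:=C(e_1+D^2)$. Then (15) gives $r_{k+1}\le e_k-e_k^2/A\le e_k/(1+e_k/A)$. We claim that $r_k\le MA/k$. This is clear for $k\le M$. If it holds up to some $k\ge M$, then $e_k\le MA/(k-M+1)$, and hence $r_{k+1}\le MA/(k+1)$.
- Suppose that (14) holds. With $x^*$ nearest to $x^k$, (15) gives $r_{k+1}\le\nu e_k$, where $\nu:=1-\eta/(C(1+\eta))$. Then $r_k\le\nu^{(k-1)/M}r_1$ by induction, since this bound up to index $k$ implies $e_k\le\nu^{(k-M)/M}r_1$.

## 4 Conclusion

The convergence theory of the method of Huang and Liu rests on two elementary inequalities, the one-step bound (7) and the gap estimate (10). They give stationarity of accumulation points directly. When $f$ is convex and a minimizer exists, they also give the tail bound (11), from which the sublinear rate and, under quadratic growth, the $R$-linear rate follow in a few lines. The BB formula enters only through its safeguards, so the same proof applies to any choice of $\alpha_k$ in $[\alpha_{\min},\alpha_{\max}]$.

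## References

1. Azmi, B., Bernreuther, M.: On the forward-backward method with nonmonotone linesearch for infinite-dimensional nonsmooth nonconvex problems. Comput. Optim. Appl. **91**, 1263–1308 (2025)
2. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**(1), 141–148 (1988)
3. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**(1), 183–202 (2009)
4. Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward-backward splitting method with linesearches. Optim. Methods Softw. **31**(6), 1209–1238 (2016)
5. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**(4), 707–716 (1986)
6. Hager, W.W., Phan, D.T., Zhang, H.: Gradient-based methods for sparse recovery. SIAM J. Imaging Sci. **4**(1), 146–165 (2011)
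7. Huang, Y., Liu, H.: A Barzilai-Borwein type method for minimizing composite functions. Numer. Algor. **69**, 819–838 (2015)
8. Jia, X., Wang, K.: Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka-Łojasiewicz property. arXiv:2612.50481 (2027)
9. Kanzow, C., Mehlitz, P.: Convergence properties of monotone and nonmonotone proximal gradient methods revisited. J. Optim. Theory Appl. **195**, 624–646 (2022)
10. Lee, C.-P., Wright, S.J.: First-order algorithms converge faster than $O(1/k)$ on convex problems. arXiv:1812.08485 (2018)
11. Liu, P., Mordukhovich, B., Shen, H.: Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320 (2026)
12. Qian, Y., Tao, T., Pan, S., Qi, H.: GLL-type nonmonotone descent methods revisited under Kurdyka-Łojasiewicz property. arXiv:2504.11385 (2025)
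13. Salzo, S.: The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM J. Optim. **27**(4), 2153–2181 (2017)
14. Wright, S.J., Nowak, R.D., Figueiredo, M.A.T.: Sparse reconstruction by separable approximation. IEEE Trans. Signal Process. **57**(7), 2479–2493 (2009)
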